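\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,dsfont,hyperref,url}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\allowdisplaybreaks

\newcommand{\I}{{\mathbb I}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\uuu}{{\bf u}}
\newcommand{\UUU}{{\bf U}}
\newcommand{\XXX}{{\bf X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\begin{frontmatter}

\title{A square-root law for the dimension reduction of directed dependence}
\author{Claude}
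\date{Autonomous unpublished manuscript}

\begin{abstract}
The dimension reduction principle of Fuchs replaces the $(d+1)$-dimensional copula of a predictor vector $\XXX$ and a response $Y$ by a bivariate copula, from which the Azadkia--Chatterjee coefficient $T$ can be read off. We determine how many observations this can save. In every convex model, if $T$ can be estimated to accuracy $\eps$ from $n$ observations, then the whole conditional distribution of $Y$ given $\XXX$ can be estimated with squared error $12\eps$ from $64Jn^2$ observations, where $J$ bounds the mutual information of $\XXX$ and $Y$. No smoothness or symmetry is assumed, the constants do not depend on $d$, and both the square and the factor $J$ are necessary. For models defined by a convex constraint on the conditional distribution functions, $J$ can be replaced by a multiple of $\eps$. In such models, for $a>2$, the two sample sizes can be of orders $\eps^{-a}$ and $\eps^{-b}$ if and only if $a\le b\le 2a-1$. The square-root law extends to every continuous measure of directed dependence whose information gain inequality characterizes conditional independence. It also holds, copula by copula, for distribution-free lower confidence bounds on $T$.
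\end{abstract}

\begin{keyword}
Chatterjee's rank correlation \sep
Copulas \sep
Directed dependence \sep
Markov product \sep
Minimax rates \sep
Quadratic functionals.

\MSC[2020] Primary 62H20 \sep Secondary 62C20, 62G05
\end{keyword}

\end{frontmatter}

\section{Introduction}

Knowing how well a response can be predicted seems to require much less than knowing how to predict it. This expectation is one reason for the interest in measures of directed dependence (see, e.g., \cite{ansari2023,azadkia2021,chatterjee2021,dette2013,trutschnig2011}), which are used to rank and select predictors before any regression is fitted. The best known of them is the coefficient of Azadkia and Chatterjee \cite{azadkia2021}. For a response $Y$ with continuous distribution function and predictors $\XXX=(X_1,\dots,X_d)$ it reads
$$
  T=6\int_{\R}{\rm var}\big(P(Y\le y\,|\,\XXX)\big)\dd P^Y(y).
$$

Fuchs \cite{fuchs2024} identified the structure behind $T$. Let $A$ be the copula of $(\XXX,Y)$, let $Y'$ be a conditionally independent copy of $Y$ given $\XXX$, and let $\psi(A)$ be the copula of $(Y,Y')$. Then $T$ is Spearman's footrule of $\psi(A)$, and $\psi(A)$ can be estimated consistently from nearest neighbours without estimating any conditional distribution. This \emph{dimension reduction principle} has been developed further in \cite{ansari2025,fuchslimbach2025}. Estimators of $T$ with improved asymptotic properties are studied in \cite{azadkia2026,dettehan2026}, and limits to uniform inference in \cite{buecher2024}. The target $\psi(A)$ is bivariate, but the data are not. We therefore ask how much easier it is to estimate $\psi(A)$, or only $T$, than to estimate the conditional distribution of $Y$ given $\XXX$.

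The present paper answers this question for arbitrary convex models. Write $n(\eps)$ for the number of observations needed to estimate $T$ with error $\eps$, and $m(\eps)$ for the number needed to estimate the conditional distribution function with integrated squared error $\eps$. We prove the following.
\begin{enumerate}[1.]
\item Every convex model with mutual information at most $J$ satisfies
$$
  m(12\eps)\le 64\,J\,n(\eps)^2 .
$$
For fixed small $\eps$ this is sharp up to a constant, for all orders of magnitude of $J\ge1$ and $n$ (Theorems \ref{Thm.Main} and \ref{Thm.Sharp}).
\item Every model defined by a convex constraint on the conditional distribution functions satisfies $m(C\eps)\le C\eps\, n(\eps)^2$ with a universal constant $C$ (Theorem \ref{Thm.Local}). This leads to the exact range of the two rates of convergence (Theorem \ref{Thm.Region}).
\item Replacing $T$ by another continuous measure that detects conditional independence does not remove the square-root barrier (Theorem \ref{Thm.Strict}). Nor does replacing estimation by distribution-free lower confidence bounds (Theorem \ref{Thm.Cert}).
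\end{enumerate}
Thus the reduction can halve the exponent in the curse of dimensionality, and in a convex model it can do no more.

A square-root saving is familiar from particular models. It occurs for quadratic functionals over smoothness classes and over quadratically convex orthosymmetric sets \cite{bickel1988,donoho1990,laurent1996}, and for the explained variance in linear regression \cite{kong2018}. Sparse models behave differently \cite{cai2005}. The lower bounds in these works rest on priors tailored to the model. Closest to our result, Gerber and Polyanskiy \cite{gerber2024} observed a square-root relation between goodness-of-fit testing and estimation in several classical models, and Jia and Polyanskiy \cite{jia2025} proved the corresponding inequality for orthosymmetric convex sets in the Gaussian sequence model. Polynomial reductions from learning to refutation are known in learning theory \cite{kothari2018,vadhan2017}. We are not aware of an earlier square-root bound for estimating a dependence measure that needs no structure beyond convexity.

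Our proof uses the pinning lemma of Montanari \cite{montanari2008} and of Raghavendra and Tan \cite{raghavendra2012}. Under any prior, after about $Jn^2$ observations, the next $n$ observations look like an independent sample from the posterior mean $B$. By convexity $B$ lies in the model, so an accurate estimator of $T$ forces $T$ to be nearly constant on the segment from $B$ to the true copula. Since $T$ is strongly convex, this segment is short.

Section \ref{Sect.Law} states the square-root law, and Section \ref{Sect.Appl} applies it to rates of convergence, to other measures and to confidence bounds. Section \ref{Sect.Est} gives an estimator of $\psi(A)$ and the exact range of rates. All proofs are collected in the Appendix.

\bigskip
We write $\I:=[0,1]$ and $\lambda$ for the Lebesgue measure, and we identify a copula with its probability measure. The symbols $\KL$, $\TV$ and $\MI$ denote Kullback--Leibler divergence, total variation distance and mutual information, with natural logarithms. The letters $c$ and $C$ stand for positive universal constants that may change from line to line.

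Fix $d\ge1$ and an arbitrary law $\mu$ on $\I^d$ with uniform marginals. A \emph{model} is a nonempty set $\cA$ of $(d+1)$-dimensional copulas whose first $d$ coordinates have law $\mu$. For $(\UUU,V)\sim A$ put
$$
  F_A(\uuu,t):=P(V\le t\,|\,\UUU=\uuu),\qquad
  J(A):=\KL(A\,\|\,\mu\otimes\lambda)=\MI(\UUU;V),\qquad
  J(\cA):=\sup_{A\in\cA}J(A).
$$
According to \cite{fuchs2024},
\begin{equation}\label{Eq.psi}
  \psi(A)(s,t)=\int_{\I^d}F_A(\uuu,s)F_A(\uuu,t)\dd\mu(\uuu),\qquad
  T(A)=6\int_\I\psi(A)(t,t)\dd t-2 .
\end{equation}
For $F,F'\in L^2(\mu\otimes\lambda)$ let $\Delta(F,F'):=6\int(F-F')^2\dd(\mu\otimes\lambda)$, and abbreviate $\Delta(A,B):=\Delta(F_A,F_B)$. For $d=1$ this is six times the square of the metric $D_2$ of \cite{trutschnig2011}. The loss $\Delta$ is on the same scale as $T$, because the \emph{skill} of a forecast $F$ equals
\begin{equation}\label{Eq.Skill}
  S_A(F):=1-6\,E_A\int_\I\big(\mathds{1}_{\{V\le t\}}-F(\UUU,t)\big)^2\dd t=T(A)-\Delta(F,F_A).
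\end{equation}

\section{A square root is all there is to gain}\label{Sect.Law}

We observe independent vectors $Z_i=(\UUU_i,V_i)$ from an unknown copula $A\in\cA$. Estimators may be randomized and may depend on the model and on the required accuracy. For a functional $\kappa$ and $\eps>0$ define
\begin{align*}
  n_\kappa(\eps)&:=\min\Big\{n\ge1:\ \sup_{A\in\cA}P_A\big(|\hat\kappa-\kappa(A)|>\eps\big)\le\tfrac1{20}\ \text{ for some }\hat\kappa=\hat\kappa(Z_1,\dots,Z_n)\Big\},\\
  m(\eps)&:=\min\Big\{m\ge0:\ \sup_{A\in\cA}P_A\big(\Delta(\hat F,F_A)>\eps\big)\le\tfrac13\ \text{ for some }\hat F=\hat F(Z_1,\dots,Z_m)\Big\},
\end{align*}
with $\min\emptyset=\infty$, and set $n(\eps):=n_T(\eps)$. By \eqref{Eq.psi}, estimating $\psi(A)$ with uniform error $\eps$ and the same confidence takes at least $n(6\eps)$ observations. Lower bounds on $n(\eps)$ apply a fortiori when the marginals or $\mu$ are unknown, and in particular to all rank-based estimators.

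The following theorem is our main result. Its second part is the elementary converse.

\begin{theorem}\label{Thm.Main}
Let $\cA$ be a model and $0<\eps\le1$.
\begin{enumerate}[(i)]
\item If $\cA$ is convex and $J(\cA)<\infty$, then $m(12\eps)\le 64\,J(\cA)\,n(\eps)^2$.
\item In any case, $n(2\eps)\le 4\,m(\eps)+C\eps^{-2}$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{Rem.Main}\leavevmode
\begin{enumerate}[1.]
\item On a convex model with finite $J(\cA)$, the single number $T$ can be estimated uniformly consistently if and only if the whole conditional distribution can. Now let $(\cA_d)_{d\ge1}$ be convex models with $J(\cA_d)$ bounded by a polynomial in $d$. Then $n(\eps)$ is polynomially bounded in $d$ for every $\eps$ if and only if the same is true of $m(\eps)$.
\item Models with $J(\cA)=\infty$ are covered if they are closed under rounding of the response. Let $A^{(L)}$ be the law of $(\UUU,(\lfloor LV\rfloor+\zeta)/L)$, with $\zeta$ independent and uniform on $\I$. Then $J(A^{(L)})\le\log L$ and $\Delta(A,A^{(L)})\le6/L$, and a sample from $A$ can be turned into a sample from $A^{(L)}$. Let $L=\lceil1/\eps\rceil$ and suppose that the convex model $\cA$ contains $\{A^{(L)}:A\in\cA\}$. Applying Theorem \ref{Thm.Main} to this convex submodel gives $m(36\eps)\le64\,n(\eps)^2\log L$.
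\end{enumerate}
\end{remark}

Convexity cannot be omitted, as the next example shows.

\begin{example}\label{Ex.EFGM}
(EFGM-type copulas) For $f\in L^2(\mu)$ with $|f|\le1$ and $\int f\dd\mu=0$, let $A_f$ be the copula with
$$
  F_{A_f}(\uuu,t)=t+\tfrac12f(\uuu)\,t(1-t).
$$
Its density with respect to $\mu\otimes\lambda$ is $1+\frac12f(\uuu)(1-2v)\ge\frac12$. Writing $\|\cdot\|$ for the norm of $L^2(\mu)$ and bounding $\KL$ by the $\chi^2$-divergence, we get
\begin{equation}\label{Eq.EFGM}
  T(A_f)=\tfrac1{20}\|f\|^2,\qquad \Delta(A_f,A_g)=\tfrac1{20}\|f-g\|^2,\qquad \KL(A_f\,\|\,A_g)\le\tfrac16\|f-g\|^2 .
\end{equation}
On the nonconvex model $\{A_f:|f|\equiv1\}$ the copula $\psi(A_f)$ is constant. This model contains infinitely many orthonormal $f$, so $m(\eps)=\infty$ for small $\eps$ by Fano's inequality.
\end{example}

Both factors on the right-hand side of Theorem \ref{Thm.Main}(i) are needed, and they are needed simultaneously.

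\begin{theorem}\label{Thm.Sharp}
For every $0<\eps\le1$ and all integers $h,q\ge1$ there is a convex model with
$$
  J(\cA)=h\log2,\qquad n(\eps)\le Cq\,\eps^{-2},\qquad m(1/50)\ge hq^2 .
$$
\end{theorem}

Many nonparametric models restrict how the conditional probabilities vary with the predictors. Call $\cF\subseteq L^2(\mu)$ a \emph{regression class} if it is convex, contains $0$, and consists of functions with $|f|\le1$ and $\int f\dd\mu=0$. The associated model is
$$
  \cA(\cF):=\{A:\ F_A(\cdot,t)-t\in\cF\ \text{ for all }t\in\I\}.
$$
Smoothness, monotonicity, additivity and bounded interaction order are all constraints of this form. The copulas in $\cA(\cF)$ need not have densities, and $J(\cA(\cF))$ may be infinite. Let $H(\delta)$ be the \emph{local entropy} of $\cF$, that is, the supremum of $\log|\cN|$ over all finite nonempty $\cN\subseteq\cF$ whose pairwise distances lie in $[\delta,4\delta]$.

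\begin{theorem}\label{Thm.Local}
For every regression class $\cF$ and every $\eps>0$, the model $\cA(\cF)$ satisfies
\begin{equation}\label{Eq.Local}
  m(C\eps)\le C\,\eps\,n(\eps)^2 .
\end{equation}
More precisely, for all $\delta>0$,
\begin{enumerate}[(i)]
\item $n(\delta^2/1000)\ge c\,\sqrt{H(\delta)}\,/\delta^2$;
\item $m(\delta^2/100)\ge c\,H(\delta)/\delta^2$ and $m(648\,\delta^2)\le C\,H(\delta)/\delta^2$.
\end{enumerate}
\end{theorem}

\noindent
Part (ii) is the classical description of minimax rates by local entropy (see, e.g., \cite{birge1983,neykov2023,yang1999}), which we prove for completeness. The new statement is part (i).

\section{Applications}\label{Sect.Appl}

\subsection{Rates of convergence from metric entropy}

Let $N(\delta)$ be the smallest number of closed balls of radius $\delta$ with centres in $\cF$ that cover $\cF$. Theorem \ref{Thm.Local} converts known entropy estimates into lower bounds for $T$ and $\psi(A)$, with no further construction.

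\begin{corollary}\label{Cor.Entropy}
Let $\cF$ be a regression class.
\begin{enumerate}[(i)]
\item If $T$ can be estimated on $\cA(\cF)$ at the parametric rate, that is, $n(\eps)=O(\eps^{-2})$, then $m(\eps)=O(\eps^{-3})$ and $\log N(\delta)=O(\delta^{-4})$.
\item If $\log N(\delta)\asymp\delta^{-p}$ for some $p>0$, then $m(\eps)\asymp\eps^{-1-p/2}$ and $n(\eps)\gtrsim\eps^{-1-p/4}$.
\end{enumerate}
\end{corollary}

\begin{example}\label{Ex.Rates}
Let the predictors be independent, so that $\mu=\lambda^d$.
\begin{enumerate}[1.]
\item (H\"older models) For a ball of centred $\beta$-H\"older functions, $p=d/\beta$ \cite{clements1963}. Corollary \ref{Cor.Entropy} returns the lower bound $n^{-4\beta/(4\beta+d)}$ familiar from quadratic functionals.
\item (Stochastically increasing copulas) Let $\cF$ consist of all centred, coordinatewise decreasing functions bounded by $1$. For $d\ge3$ we have $p=2(d-1)$ \cite{gao2007}. Hence no estimator of $T$ converges uniformly faster than $n^{-2/(d+1)}$, and the parametric rate is impossible for $d\ge4$.
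\end{enumerate}
\end{example}

\subsection{Other measures of directed dependence}

One may hope to do better with another functional of $\psi(A)$, or with a measure that does not factor through $\psi$. Let $\mathcal D\subseteq L^2(\lambda)$ be the compact convex set of distribution functions on $\I$. Let $\cR$ be the weakly compact set of laws on $\mathcal D$ whose mean is the uniform distribution function. The law $\rho_A$ of $F_A(\UUU,\cdot)$ belongs to $\cR$, and $\psi(A)$ is a continuous function of $\rho_A$.

We call a continuous map $\kappa:\cR\to\R$ a \emph{strict measure} if
\begin{equation}\label{Eq.Strict}
  \kappa(P^{F})<\kappa(P^{F'})\quad\text{whenever } P^F\in\cR,\ \ E(F'\,|\,F)=F\ \text{ and }\ P(F\neq F')>0 ,
\end{equation}
where $F,F'$ are random elements of $\mathcal D$, and we write $\kappa(A):=\kappa(\rho_A)$. Think of $F$ and $F'$ as the conditional distribution functions of $V$ before and after further predictors are added. Then \eqref{Eq.Strict} is the information gain inequality, with equality only under conditional independence.

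By Jensen's inequality, $T$ is strict, and so are the sensitivity measures of \cite{ansari2023} built from a continuous strictly convex function. The functional $\int_{\I^2}(\psi(A)(s,t)-st)^2\dd s\dd t$ is strict as well, since passing from $F$ to $F'$ adds a nonzero covariance kernel to the covariance kernel $\psi(A)(s,t)-st$.

\begin{theorem}\label{Thm.Strict}
For every strict measure $\kappa$ and every $\eps>0$ there are $\delta>0$ and $m_0\in\mathbb N$, depending only on $\kappa$ and $\eps$, such that
$$
  m(12\eps)\le64\,J(\cA)\,n_\kappa(\delta)^2+m_0
$$
for all $d$, all $\mu$ and all convex models $\cA$ with $J(\cA)<\infty$.
\end{theorem}

Two prominent measures are not covered by this definition: the copula correlation $R^2=12\,{\rm var}(E(V\,|\,\UUU))$, which is Spearman's rho of $\psi(A)$ \cite{fuchs2024}, and the mutual information $J$. Each obeys the law for the object that it measures.

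\begin{corollary}\label{Cor.Other}
Let $\cA$ be convex with $J(\cA)<\infty$, and let $\eps>0$. Each of the following can be achieved with probability at least $2/3$, uniformly over $\cA$.
\begin{enumerate}[(i)]
\item The regression function $E(V\,|\,\UUU=\cdot)$ can be estimated with squared $L^2(\mu)$-error $\eps$ from at most $64\,J(\cA)\,n_{R^2}(\eps)^2$ observations.
\item The copula $A$ can be estimated with squared total variation error $6\eps$ from at most $64\,J(\cA)\,n_{J}(\eps)^2$ observations.
\end{enumerate}
\end{corollary}

\subsection{Certified dependence}

On large models $T$ cannot be estimated uniformly, but there are still statistics that never overstate it. The next theorem says that the dependence reported by such a statistic can be realized as predictive skill from about the square of the sample size. It applies, for instance, to the set of \emph{all} copulas with predictor law $\mu$ and mutual information below a given bound.

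\begin{theorem}\label{Thm.Cert}
Let $\cA$ be convex with $J(\cA)<\infty$. Let $\hat T=\hat T(Z_1,\dots,Z_n)$ take values in an interval of length $\ell$ and satisfy $E_A\hat T\le T(A)+\gamma$ for all $A\in\cA$. Then for every $m\ge1$ there is an estimator $\hat F=\hat F(Z_1,\dots,Z_m)$ such that
$$
  E_A\,S_A(\hat F)\ \ge\ E_A\hat T-\gamma-\frac{\ell\,n}{2}\sqrt{\frac{J(\cA)}{m}}\qquad\text{for every }A\in\cA .
$$
\end{theorem}

\begin{example}\leavevmode
\begin{enumerate}[1.]
\item (Confidence bounds) A lower confidence bound for $T$ of level $1-\alpha$ with values in $\I$ satisfies the assumptions with $\ell=1$ and $\gamma=\alpha$.
\item (Pairings) Let $n$ be even and split the sample into pairs by any rule that sees only the predictors. Put $\hat T=1-\frac6n\sum|V_i-V_j|$, where the sum runs over the pairs. With $F_i=F_A(\UUU_i,\cdot)$, the conditional mean of $|V_i-V_j|$ is $\int F_i(1-F_i)+F_j(1-F_j)+(F_i-F_j)^2\dd\lambda$. Hence the assumptions hold with $\ell=3$ and $\gamma=0$.
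\end{enumerate}
\end{example}

\section{Estimation}\label{Sect.Est}

We now show that \eqref{Eq.Local} is sharp and that every intermediate saving occurs. The estimator combines two standard devices, a projection $U$-statistic (see, e.g., \cite{laurent1996}) and a bias-corrected pilot estimate.

Let $\mathcal E\subseteq L^2(\mu)$ be a finite-dimensional subspace with orthonormal basis $(e_l)$, orthogonal projection $\pi$ and kernel $K(\uuu,\uuu'):=\sum_le_l(\uuu)e_l(\uuu')$. Let $\cN\subseteq\mathcal E^\perp$ be a finite nonempty set of functions bounded by $1$. Given $2n$ observations, put $W_i(t):=\mathds{1}_{\{V_i\le t\}}-t$ and let $\hat g_t$ maximize
$$
  \frac2n\sum_{i=n+1}^{2n}W_i(t)g(\UUU_i)-\|g\|^2
$$
over $g\in\cN$, with ties broken in a fixed order. Define
$$
  \hat\psi(s,t):=st+\frac1{n(n-1)}\sum_{1\le i\ne j\le n}W_i(s)K(\UUU_i,\UUU_j)W_j(t)
  +\frac1n\sum_{i=1}^n\big(W_i(s)\hat g_t(\UUU_i)+W_i(t)\hat g_s(\UUU_i)\big)-\langle\hat g_s,\hat g_t\rangle .
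$$

\begin{theorem}\label{Thm.Upper}
Suppose that $f-\pi f$ lies within distance $\delta$ of $\cN$ for every $f$ in the regression class $\cF$. Then, for $n\ge2$ and all $A\in\cA(\cF)$,
$$
  \sup_{(s,t)\in\I^2}E_A\big|\hat\psi(s,t)-\psi(A)(s,t)\big|\le C\Big(\delta^2+\frac{\sqrt{\dim\mathcal E}+\log|\cN|}{n}+\frac1{\sqrt n}\Big).
$$
The same bound holds for the estimator of $T$ obtained by inserting $\hat\psi$ into \eqref{Eq.psi}.
\end{theorem}

In the H\"older models of Example \ref{Ex.Rates} one may take $\cN=\{0\}$ and piecewise polynomials with $\dim\mathcal E\asymp\delta^{-d/\beta}$. For $\beta\le d/4$ this gives
$$
  n(\eps)\asymp\eps^{-1-d/(4\beta)},\qquad m(\eps)\asymp\eps^{-1-d/(2\beta)} .
$$
Measuring directed dependence on $d$ predictors then costs as much as regression on $d/2$ predictors. Our last theorem describes everything that can happen when the rate for $T$ is polynomial and slower than parametric.

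\begin{theorem}\label{Thm.Region}
Let $a>2$ and $b>0$. The following statements are equivalent:
\begin{enumerate}[(a)]
\item There is a regression class $\cF$ such that $\cA(\cF)$ has $n(\eps)\asymp\eps^{-a}$ and $m(\eps)\asymp\eps^{-b}$ as $\eps\to0$;
\item $a\le b\le 2a-1$.
\end{enumerate}
\end{theorem}

\begin{remark}
The estimators of the conditional distribution in Theorems \ref{Thm.Main}, \ref{Thm.Strict} and \ref{Thm.Cert} come from a minimax theorem, so these results concern sample sizes and not computation. Our upper bounds use $\mu$ and the marginals; see \cite{aronow2026} for the additional cost of an unknown rough design in a related problem. Finally, Theorem \ref{Thm.Region} shows that entropy alone does not determine $n(\eps)$. Finding a geometric quantity that does so for every convex model remains open.
\end{remark}

\appendix

\section{Proofs}

A \emph{prior} is a random copula $\Theta$ taking finitely many values in $\cA$. Given $\Theta$, let $Z_0,Z_1,\dots$ be independent with law $\Theta$. Write $Z_{1:k}:=(Z_1,\dots,Z_k)$ and
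$$
  B_k:=E(\Theta\,|\,Z_{1:k}).
$$
If $\cA$ is convex, then $B_k\in\cA$. Since all members of $\cA$ share the predictor law $\mu$, the map $A\mapsto F_A$ is affine and $F_{B_k}=E(F_\Theta\,|\,Z_{1:k})$. For every fixed law $B$ we have $\MI(\Theta;Z_1)\le E\,\KL(\Theta\,\|\,B)$. In particular, $\MI(\Theta;Z_1)\le J(\cA)$.

We use two classical facts. The first is the minimax theorem of Wald and Le Cam (see, e.g., \cite{strasser1985}). Consider a dominated experiment, a compact metrizable decision space, and a loss that is bounded and lower semicontinuous in the decision for each parameter. If every finitely supported prior has Bayes risk at most $r$, then some randomized rule has risk at most $r$ at every parameter. Our experiments are dominated by powers of $\mu\otimes\lambda$ when $J(\cA)<\infty$. Unless stated otherwise, the decision space is $\{F\in L^2(\mu\otimes\lambda):0\le F\le1\}$ with the weak topology. It is compact and metrizable, and both $\Delta(\cdot,F_A)$ and $\mathds{1}_{\{\Delta(\cdot,F_A)>\eps\}}$ are lower semicontinuous on it.

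The second is Fano's inequality. If $\Theta$ is uniform on $N\ge2$ copulas and can be identified from $Z_{1:k}$ with probability at least $2/3$, then
\begin{equation}\label{Eq.Fano}
  k\,\MI(\Theta;Z_1)\ \ge\ \frac23\log\frac{2N}3+\frac13\log\frac{N}{3(N-1)}\ \ge\ \max\Big\{c\log N,\ \frac23\log N-\log2\Big\}.
\end{equation}

The first lemma is a version of the pinning lemma \cite{montanari2008,raghavendra2012}.

\begin{lemma}\label{Lem.Pin}
Let $\MI(\Theta;Z_1)\le J$ and $n,L\ge1$. Denote by $P_k$ the conditional law of $(Z_{k+1},\dots,Z_{k+n})$ given $Z_{1:k}$. Then some $k\in\{0,\dots,L-1\}$ satisfies
$$
  E\,\TV\big(P_k,B_k^{\otimes n}\big)\le\frac n2\sqrt{\frac JL}.
$$
\end{lemma}
\noindent
{\bf Proof.}
Put $g_j:=\MI(Z_0;Z_{1:j})$. By the data processing inequality, $0=g_0\le g_1\le\dots\le J$. Given $Z_{1:k}$, each later observation has law $B_k$. The chain rule and exchangeability therefore give
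$$
  E\,\KL\big(P_k\,\|\,B_k^{\otimes n}\big)=\sum_{i=1}^{n-1}\MI\big(Z_{k+i+1};Z_{k+1},\dots,Z_{k+i}\,\big|\,Z_{1:k}\big)=\sum_{i=1}^{n-1}(g_{k+i}-g_k).
$$
For fixed $i$ we have $\sum_{k=0}^{L-1}(g_{k+i}-g_k)=\sum_{j=0}^{i-1}(g_{L+j}-g_j)\le iJ$. Hence the left-hand side is at most $n^2J/(2L)$ for some $k<L$. The inequalities of Pinsker and Jensen finish the proof.
\qed

\begin{lemma}\label{Lem.Transfer}
Let $\cA$ be convex, let $\kappa$ be Borel measurable on the convex hull of every finite subset of $\cA$, and suppose that $n:=n_\kappa(\eps)<\infty$. For every prior with $\MI(\Theta;Z_1)\le J$ there is an integer $k\le64Jn^2$ such that
\begin{equation}\label{Eq.Flat}
  P\Big(\big|\kappa\big(\alpha\Theta+(1-\alpha)B_k\big)-\kappa(B_k)\big|>2\eps\Big)\le\frac{13}{80}\qquad\text{for every }\alpha\in\I .
\end{equation}
Consequently, with probability at least $2/3$,
\begin{equation}\label{Eq.Gap}
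  \kappa(\Theta)+\kappa(B_k)-2\,\kappa\big(\tfrac12(\Theta+B_k)\big)\le6\eps .
\end{equation}
For $\kappa=T$, inequality \eqref{Eq.Gap} states that $\Delta(\Theta,B_k)\le12\eps$.
\end{lemma}
\noindent
{\bf Proof.}
Lemma \ref{Lem.Pin} with $L=\lfloor64Jn^2\rfloor+1$ yields $k\le64Jn^2$ with $E\,\TV(P_k,B_k^{\otimes n})\le1/16$. Independently for $i=1,\dots,n$, keep $Z_{k+i}$ with probability $\alpha$ and otherwise replace it by a fresh draw from $B_k$. Apply to this modified sample an estimator as in the definition of $n_\kappa(\eps)$, and call the result $\hat\kappa$.

Given $(\Theta,Z_{1:k})$, the modified sample is an independent sample from $\alpha\Theta+(1-\alpha)B_k\in\cA$. Hence
$$
  P\big(|\hat\kappa-\kappa(\alpha\Theta+(1-\alpha)B_k)|>\eps\big)\le\tfrac1{20}.
$$
Given $Z_{1:k}$ alone, its law is the image of $P_k$ under a Markov kernel that leaves $B_k^{\otimes n}$ invariant. Its total variation distance from $B_k^{\otimes n}$ is therefore at most $\TV(P_k,B_k^{\otimes n})$. Since $B_k\in\cA$,
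$$
  P\big(|\hat\kappa-\kappa(B_k)|>\eps\big)\le\tfrac1{20}+\tfrac1{16}.
$$
The triangle inequality gives \eqref{Eq.Flat}.

The left-hand side of \eqref{Eq.Gap} equals $[\kappa(\Theta)-\kappa(B_k)]-2[\kappa(\frac12(\Theta+B_k))-\kappa(B_k)]$. By \eqref{Eq.Flat} with $\alpha=1$ and $\alpha=\frac12$, it exceeds $6\eps$ with probability at most $13/40<1/3$. Finally, $T(A)=6\int F_A^2\dd(\mu\otimes\lambda)-2$ by \eqref{Eq.psi}. For $\kappa=T$ the parallelogram law thus identifies the left-hand side of \eqref{Eq.Gap} as $\frac12\Delta(\Theta,B_k)$.
\qed

\bigskip\noindent
{\bf Proof of Theorem \ref{Thm.Main}.}
For (i) we may assume $n(\eps)<\infty$. Put $m=\lfloor64J(\cA)n(\eps)^2\rfloor$. By Lemma \ref{Lem.Transfer}, every prior admits a rule based on $Z_{1:m}$, namely $F_{B_k}$, whose Bayes risk for the loss $\mathds{1}_{\{\Delta(F,F_A)>12\eps\}}$ is at most $1/3$. The minimax theorem gives $m(12\eps)\le m$.

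For (ii), run an estimator as in the definition of $m(\eps)$ on four independent samples and truncate the outputs to $\I$. By \eqref{Eq.Skill} all four have skill at most $T(A)$, and with probability at least $80/81$ one of them has skill at least $T(A)-\eps$. Each skill is the mean of a variable with values in $[-5,1]$. By Hoeffding's inequality, $C\eps^{-2}$ further observations estimate all four within $\eps$ with probability at least $0.97$. The largest empirical skill is then within $2\eps$ of $T(A)$ with probability at least $19/20$.
\qed

\bigskip\noindent
{\bf Proof of Theorem \ref{Thm.Sharp}.}
Put $D:=25h^2q^2$ and choose an integer $L\ge2$ with $6\cdot2^{-L}\le\eps/2$. Splitting $\I$ into $(2D)^h$ equal intervals, we extract from the first coordinate of $\UUU$ uniform indices $\nu_1,\dots,\nu_h\in\{1,\dots,D\}$ and uniform signs $\eta_1,\dots,\eta_h$, all independent. For $x\in\{-1,1\}^D$ define $V$ through its binary digits:
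\begin{itemize}
\item digit $1$ equals $(1+\eta_1x_{\nu_1})/2$;
\item digit $L+i$ equals $(1+\eta_ix_{\nu_i})/2$ for $2\le i\le h$;
\item all other digits are fair and independent of everything else.
\end{itemize}
Because of the signs $\eta_i$, the variable $V$ is uniform. So the law $A^x$ of $(\UUU,V)$ is a copula, and $J(A^x)=h\log2$. Let $\cA$ be the convex hull of the $A^x$. Since $J$ is convex, $J(\cA)=h\log2$.

\emph{Estimating $T$.} An observation from $A=\sum_xw_xA^x$ arises by drawing $x$ from $w$ and then sampling from $A^x$. Put $\bar x:=\sum_xw_xx$ and $\sigma:=D^{-1}\sum_j\bar x_j^2$. Replace all digits after the $L$th by fresh fair digits. This moves $V$ by at most $2^{-L}$ and produces the conditional distribution function $t-\eta_1\bar x_{\nu_1}\min(t,1-t)$, whose coefficient $T$ is $\sigma/2$. Since $T=1-3E|V-V'|$ for conditionally independent copies $V,V'$, we obtain $|T(A)-\sigma/2|\le\eps/2$.

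An observation reveals $x_{\nu_1},\dots,x_{\nu_h}$ for its own draw $x$. For two observations put
$$
  \xi:=\frac D{h^2}\sum_{i,j=1}^h\mathds{1}_{\{\nu_i=\nu'_j\}}\,x_{\nu_i}x'_{\nu'_j}.
$$
Then $E\xi=\sigma$, and the conditional mean of $\xi$ given either observation lies in $[-1,1]$. The indicators are pairwise independent, so $E\xi^2\le1+D/h^2\le26q^2$. The $U$-statistic with kernel $\xi$ therefore has variance at most $4/n+52q^2/(n(n-1))$. Chebyshev's inequality gives $n(\eps)\le Cq\eps^{-2}$.

\emph{Estimating $F_A$.} By the Varshamov--Gilbert bound there are at least $e^{D/8}$ sign vectors with pairwise Hamming distance at least $D/4$. Let $x,x'$ be two of them. On the event $\{x_{\nu_1}\ne x'_{\nu_1}\}$, the conditional means of $V$ under $A^x$ and $A^{x'}$ differ by at least $\frac12-2^{-L}\ge\frac14$. Jensen's inequality in $t$ gives $\Delta(A^x,A^{x'})\ge6\cdot\frac14\cdot\frac1{16}>\frac4{50}$. An estimate with error at most $1/50$ hence identifies $x$. By \eqref{Eq.Fano},
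$$
  m(1/50)\,h\log2\ge D/12-\log2\ge D/24 ,
$$
which implies $m(1/50)\ge hq^2$.
\qed

\bigskip
For the upper bounds write $f_t:=F_A(\cdot,t)-t$, so that $E(W_i(t)\,|\,\UUU_i)=f_t(\UUU_i)$. Put
$$
  \Lambda_t(g):=\frac2m\sum_{i=1}^mW_i(t)g(\UUU_i)-\|g\|^2 .
$$

\begin{lemma}\label{Lem.Bern}
Let $g$ and $g^0$ be bounded by $1$ and put $r:=\|g-g^0\|$. If $|\langle g-g^0,f_t-g^0\rangle|\le r\delta$ and $r\ge4\delta$, then
$P_A\big(\Lambda_t(g)\ge\Lambda_t(g^0)\big)\le\exp(-mr^2/50)$.
\end{lemma}
\noindent
{\bf Proof.}
The mean of $\Lambda_t(g)-\Lambda_t(g^0)$ is $2\langle g-g^0,f_t-g^0\rangle-r^2\le-r^2/2$. The variables $2W_i(t)(g-g^0)(\UUU_i)$ have variance at most $4r^2$ and differ from their mean by at most $8$. Apply Bernstein's inequality.
\qed

\bigskip\noindent
{\bf Proof of Theorem \ref{Thm.Local}.}
\emph{Lower bounds.} There is nothing to prove if $H(\delta)=0$. Otherwise take $N\ge2$ functions in $\cF$ with pairwise distances in $[\delta,4\delta]$, and let $\Theta$ be uniform on the corresponding copulas of Example \ref{Ex.EFGM}. These belong to the convex model $\cA(\cF)$, because $\cF$ is convex and contains $0$. By \eqref{Eq.EFGM} we have $\MI(\Theta;Z_1)\le3\delta^2$, and any two of the copulas satisfy $\Delta\ge\delta^2/20$. An estimate with error less than $\delta^2/80$ therefore identifies $\Theta$. Now \eqref{Eq.Fano} gives $3\delta^2\,m(\delta^2/100)\ge c\log N$, which is the first claim in (ii).

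Next let $n=n(\delta^2/1000)$ be finite. Since $12/1000<1/80$, Lemma \ref{Lem.Transfer} with $J=3\delta^2$ shows that $\Theta$ can be identified with probability at least $2/3$ from $k\le192\,\delta^2n^2$ observations. By \eqref{Eq.Fano}, $576\,\delta^4n^2\ge c\log N$. This proves (i).

\emph{Upper bound.} Shrinking towards $0$ shows that $H$ is nonincreasing. Taking maximal separated subsets shows that
\begin{equation}\label{Eq.Cover}
  \text{every ball of radius $2\delta$ in $\cF$ is covered by at most $e^{H(\delta)}$ balls of radius $\delta$ with centres in $\cF$.}
\end{equation}
If $H(\delta)=0$, then $\|f\|<\delta$ on $\cF$, and $\hat F(\uuu,t)=t$ has error at most $6\delta^2$ without any data. So assume $\log2\le H:=H(\delta)<\infty$, which forces $\delta\le2$. Let $\cN$ be a maximal subset of $\cF$ with pairwise distances at least $\delta$. By \eqref{Eq.Cover} and monotonicity, a ball of radius $2^j\delta$ in $\cF$, $j\ge1$, contains at most $e^{jH}$ points of $\cN$. In particular, $\cN$ is finite.

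Take $m=\lceil200H/\delta^2\rceil\le CH/\delta^2$, let $\hat g_t$ maximize $\Lambda_t$ over $\cN$, and choose $g^0\in\cN$ with $\|g^0-f_t\|\le\delta$. For $j\ge2$, Lemma \ref{Lem.Bern} gives
$$
  P\big(2^j\delta\le\|\hat g_t-g^0\|<2^{j+1}\delta\big)\le\exp\big((j+1)H-4^{j+1}H\big)\le\exp(-4^j).
$$
Thus $E\|\hat g_t-g^0\|^2\le17\delta^2$ and $E\|\hat g_t-f_t\|^2\le36\delta^2$. The estimator $\hat F(\uuu,t)=t+\hat g_t(\uuu)$ satisfies $E\,\Delta(\hat F,F_A)\le216\,\delta^2$, and Markov's inequality completes (ii). Combining (i) and (ii) for $\delta^2=1000\,\eps$ yields \eqref{Eq.Local}.
\qed

\bigskip\noindent
{\bf Proof of Corollary \ref{Cor.Entropy}.}
Iterating \eqref{Eq.Cover} gives
\begin{equation}\label{Eq.Chain}
  \log N(\delta)\le\log N(2^j\delta)+\sum_{i=0}^{j-1}H(2^i\delta),\qquad j\ge1 .
\end{equation}
Under (i), Theorem \ref{Thm.Local} yields $m(\eps)=O(\eps^{-3})$ and $H(\delta)=O(\delta^{-4})$. Apply \eqref{Eq.Chain} with the first $j$ for which $2^j\delta\ge1$, so that $N(2^j\delta)=1$.

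Under (ii), fix $j$ so large that $\log N(2^j\delta)\le\frac12\log N(\delta)$ for all small $\delta$. Then \eqref{Eq.Chain} gives $H(\delta)\ge\log N(\delta)/(2j)$. Since also $H(\delta)\le\log N(\delta/3)$, we have $H(\delta)\asymp\delta^{-p}$, and Theorem \ref{Thm.Local} applies.
\qed

\bigskip\noindent
{\bf Proof of Theorem \ref{Thm.Strict}.}
Consider the laws of all pairs $(F,F')$ in $\mathcal D^2$ with $P^F\in\cR$, $E(F'\,|\,F)=F$ and $6E\int(F-F')^2\dd\lambda\ge\eps$. The martingale condition says that $E[g(F)(F'-F)]=0$ for all continuous $g:\mathcal D\to\R$, so these laws form a weakly compact set. By \eqref{Eq.Strict} and continuity, there is $\delta>0$ such that $\kappa(P^{F'})-\kappa(P^F)\ge4\delta$ on this set.

Cover $\cR$ by finitely many Wasserstein balls $\cR_1,\dots,\cR_L$ on each of which $\kappa$ oscillates by at most $\delta$. These balls are convex, and $\delta$ and $L$ depend only on $\kappa$ and $\eps$. Put $\cA_l:=\{A\in\cA:\rho_A\in\cR_l\}$. We may assume $n:=n_\kappa(\delta)<\infty$.

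Let $\Theta$ be a prior on $\cA_l$, and take $k\le64J(\cA)n^2$ from Lemma \ref{Lem.Transfer}, applied to the model $\cA$ with accuracy $\delta$. Condition on $Z_{1:k}$, draw $\UUU\sim\mu$ independently, and put $F=F_{B_k}(\UUU,\cdot)$ and $F'=F_\Theta(\UUU,\cdot)$. Then $E(F'\,|\,F)=F$. The law of $F'$ is the posterior mean of $\rho_\Theta$ and hence lies in $\cR_l$. Moreover, $6E\int(F-F')^2\dd\lambda$ equals the posterior risk $v:=E(\Delta(\Theta,B_k)\,|\,Z_{1:k})$.

On the event $\{v\ge\eps\}$ we therefore have $\kappa(\Theta)-\kappa(B_k)\ge3\delta$. By \eqref{Eq.Flat} with $\alpha=1$, this event has probability at most $13/80$. Markov's inequality on its complement gives
$$
  P\big(\Delta(\Theta,B_k)>10\eps\big)\le\tfrac{13}{80}+\tfrac1{10}<0.27 .
$$
For every nonempty $\cA_l$, the minimax theorem now provides an estimator $\hat F_l$, based on $\lfloor64J(\cA)n^2\rfloor$ observations, whose error on $\cA_l$ exceeds $10\eps$ with probability at most $0.27$.

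Compute all $\hat F_l$ from the same sample. By Hoeffding's inequality, $m_0=\lceil C\eps^{-2}\log(40L)\rceil$ further observations estimate all their skills within $\eps$ with probability at least $0.95$. By \eqref{Eq.Skill}, the candidate with the largest empirical skill has error at most $12\eps$ with probability at least $0.68$.
\qed

\bigskip\noindent
{\bf Proof of Corollary \ref{Cor.Other}.}
Let $r_A=1-\int_\I F_A(\cdot,t)\dd t$ be the regression function, so that $R^2(A)=12\|r_A\|^2-3$. For $\kappa=R^2$ the left-hand side of \eqref{Eq.Gap} equals $6\|r_\Theta-r_{B_k}\|^2$. For $\kappa=J$ and $\bar B=\frac12(\Theta+B_k)$ it equals $\KL(\Theta\,\|\,\bar B)+\KL(B_k\,\|\,\bar B)$, which is at least $\TV(\Theta,B_k)^2$ by Pinsker's inequality. In both cases we conclude as in the proof of Theorem \ref{Thm.Main}(i). For (ii) the decision space is the weakly compact set of all copulas, on which $\TV(\cdot,A)$ is lower semicontinuous.
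\qed

\bigskip\noindent
{\bf Proof of Theorem \ref{Thm.Cert}.}
Put $\tau:=\frac n2\sqrt{J(\cA)/m}$ and $e(A):=E_A\hat T$. Given a prior, take $k<m$ from Lemma \ref{Lem.Pin} with $L=m$. The mean of $\hat T$ under $P_k$ is $E(e(\Theta)\,|\,Z_{1:k})$, and its mean under $B_k^{\otimes n}$ is $e(B_k)\le T(B_k)+\gamma$. Hence
$$
  E\,e(\Theta)\le E\,T(B_k)+\gamma+\ell\tau .
$$
Since $F_{B_k}$ is the conditional mean of $F_\Theta$, we have $E\,\Delta(\Theta,B_k)=E\,T(\Theta)-E\,T(B_k)$, and so $E\,S_\Theta(F_{B_k})=E\,T(B_k)$. Every prior thus has Bayes risk at most $\gamma+\ell\tau$ for the loss $e(A)-S_A(F)$. This loss is bounded and lower semicontinuous in $F$, and the minimax theorem gives the assertion.
\qed

\bigskip\noindent
{\bf Proof of Theorem \ref{Thm.Upper}.}
Put $g_t:=f_t-\pi f_t$. By \eqref{Eq.psi},
$$
  \psi(A)(s,t)=st+\langle\pi f_s,\pi f_t\rangle+\langle g_s,g_t\rangle .
$$
The double sum in $\hat\psi$ is a $U$-statistic with mean $\langle\pi f_s,\pi f_t\rangle$. Its kernel has second moment at most $EK(\UUU_1,\UUU_2)^2=\dim\mathcal E$, and the conditional mean of the kernel given one observation has second moment at most $1$. Its variance is therefore at most $4/n+2\dim\mathcal E/(n(n-1))$.

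Given the second half of the sample, the last two terms of $\hat\psi$ have variance at most $4/n$. Because $\hat g_s,\hat g_t\in\mathcal E^\perp$, their mean is $\langle g_s,g_t\rangle-\langle\hat g_s-g_s,\hat g_t-g_t\rangle$.

Choose $g^0\in\cN$ with $\|g^0-g_t\|\le\delta$. For $g\in\cN$ we have $\langle g-g^0,f_t-g^0\rangle=\langle g-g^0,g_t-g^0\rangle$, so Lemma \ref{Lem.Bern} yields
$$
  P\big(\|\hat g_t-g^0\|\ge r\big)\le|\cN|\exp(-nr^2/50),\qquad r\ge4\delta .
$$
Integration gives $E\|\hat g_t-g_t\|^2\le C(\delta^2+(1+\log|\cN|)/n)$. The bound for $\hat\psi$ follows from the Cauchy--Schwarz inequality, and the bound for $T$ from Fubini's theorem.
\qed

\bigskip\noindent
{\bf Proof of Theorem \ref{Thm.Region}.}
Assume (a). Then $b\le2a-1$ by \eqref{Eq.Local}, and $a\le\max(b,2)$ by Theorem \ref{Thm.Main}(ii). Since $a>2$, this is (b).

Assume (b) and put $p:=2(b-1)$ and $q:=2(a-1)$, so that $2<q\le p\le2q$. All functions below depend on the first coordinate of $\uuu$ only. Let $\cF_1$ be the set of centred functions with $|f(u)-f(u')|\le|u-u'|^{1/p}$. Its entropy $\log N(\delta)$ is of order $\delta^{-p}$ \cite{clements1963}. Let $w_1,w_2,\dots$ be the Rademacher functions and let $\cF_2$ be the convex hull of
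$$
  \big\{\pm(\log(j+2))^{-1/q}\,w_j:\ j\ge1\big\}.
$$
This set has entropy $O(\delta^{-q})$. In a Hilbert space, an entropy bound $O(\delta^{-q})$ with $q>2$ passes to the convex hull \cite{carl1999}, so it holds for $\cF_2$. Let $\cF$ be the convex hull of $\cF_1\cup\cF_2$. This is a regression class with $\cF_1\subseteq\cF\subseteq\cF_1+\cF_2$. Its entropy is of order $\delta^{-p}$, and Corollary \ref{Cor.Entropy} gives $m(\eps)\asymp\eps^{-b}$.

To bound $n(\eps)$ from above, let $\mathcal E$ consist of the functions that are constant on the dyadic intervals of length $2^{-k}$, where $k$ is the smallest integer with $2^{-k/p}\le\delta$. Then $\dim\mathcal E\asymp\delta^{-p}$ and $\|f-\pi f\|\le\delta$ on $\cF_1$. On $\cF_2$, the map $f\mapsto f-\pi f$ deletes the first $k$ Rademacher terms, so its image lies in $\cF_2\cap\mathcal E^\perp$. Let $\cN$ be a $\delta$-net contained in this image with $\log|\cN|\lesssim\delta^{-q}$. Theorem \ref{Thm.Upper} applies with $2\delta$ in place of $\delta$. Taking $\delta^2$ to be a small multiple of $\eps$ and using Markov's inequality, we obtain
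$$
  n(\eps)\lesssim\eps^{-1-p/4}+\eps^{-1-q/2}+\eps^{-2}\lesssim\eps^{-a}.
$$

For the lower bound let $\eps$ be small, and put $\sigma:=\sqrt{60\eps}$ and $N:=\lfloor\exp(\sigma^{-q})\rfloor-2$. For $j\le N$ we have $\sigma w_j\in\cF_2$, and \eqref{Eq.EFGM} gives $T(A_{\sigma w_j})=3\eps$ and $T(A_0)=0$. Since the $w_j$ are orthonormal, the $\chi^2$-divergence of $N^{-1}\sum_{j\le N}A_{\sigma w_j}^{\otimes n}$ from $A_0^{\otimes n}$ equals
$$
  \frac{(1+\sigma^2/12)^n-1}{N}.
$$
This tends to $0$ as $\eps\to0$, uniformly in $n\le\sigma^{-q-2}$. An estimator as in the definition of $n(\eps)$ would force the two laws to be at total variation distance at least $9/10$. Hence $n(\eps)>\sigma^{-q-2}\asymp\eps^{-a}$ for small $\eps$, which proves (a).
\qed

\end{document}
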